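# A SHORT PROOF OF EXACT RECONSTRUCTION WITH STRUCTURALLY RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Do, Tran and Gan: if an orthonormal seed matrix has entries $O(1/\sqrt s)$, then $O((kn/s)\log n\log(n/\delta))$ structurally random measurements recover a fixed $k$-sparse signal with probability at least $\min\{1-\delta,1-2/n\}$. The proof has three features. (i) Its recovery step follows one convex function along a shrinking null space, with no dual certificate and no matrix or vector concentration inequality. (ii) It needs no random signs in the signal. (iii) For random sign flips, it covers every orthonormal sparsifying basis. For random permutations, we need a bound on row and column sums, or the original hypothesis together with one extra measurement. A counterexample shows that the original permutation statement needs a correction of this kind.

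***Index Terms*—** Compressive sampling, structurally random matrices, $l_1$ minimization, strong convexity

## 1. INTRODUCTION

Compressive sampling reconstructs a sparse signal from a few linear measurements. In the scheme of Do, Tran and Gan [1, 2], the encoder randomizes the signal, applies a fixed orthonormal transform and keeps a random subset of the outputs. Their main result, Theorem 3.1 of [1], rests on two facts. The randomized transform is incoherent with the sparsifying basis, and random rows of an incoherent matrix allow exact $l_1$ reconstruction. Nearly all of the difficulty lies in the second fact, which [1] quotes from Candès and Romberg [3].

One family of proofs of this fact uses a least-squares dual certificate and assumes that the signal has random signs. The argument in [3] relies on Rudelson's selection theorem and Talagrand's concentration inequality. Later versions use matrix and vector Bernstein inequalities [4, Ch. 12].

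Another family builds an approximate certificate by Gross's golfing scheme [5]. The proof of Candès and Plan [6] is the simplest we know for arbitrary signs. It needs an inexact duality lemma, four estimates drawn from the scalar, vector and matrix Bernstein inequalities, and a construction over several batches of rows. More recently, Burstein, Iosevich and Krause [7, 8] used an entropy potential to prove uniform sampling theorems. Their work is the closest to ours in spirit. It also requires a hierarchy of thresholds, a count of correction records and symmetrization.

In this paper, we work directly with the null vectors that would defeat the decoder. After scaling, they lie in $2k$ compact convex sets. We reveal the rows one at a time and minimize a potential over what survives of each set. Every new row pushes the minimum up, and the potential is bounded, so the set soon becomes empty. The tools are Taylor's formula, the Cauchy–Schwarz inequality and Markov's inequality.

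Several ingredients are borrowed. Entropy as a potential for $l_1$ geometry comes from online learning [9], and our smoothed form of it appears in [10]. Following a minimizer as constraints accumulate is used in the analysis of online maximum-margin algorithms [11]. Averaging the progress over a random row is the idea behind the randomized Kaczmarz method [12]. Our contribution is the reduction to $2k$ convex sets and a single potential that empties them at the required rate.

Section 2 fixes the model and bounds the coherence. Section 3 proves the main theorem. For completeness, it also proves the refinement for random supports in [1], by the classical route and with no claim of simplification. Section 4 gives the counterexample, and Section 5 concludes.

## 2. COHERENCE OF THE RANDOMIZED TRANSFORM

### 2.1. Definitions

Throughout, $n\ge3$, logarithms are natural, and $A,\Psi\in\mathbb R^{n\times n}$ are fixed orthonormal matrices. We write $h_T$ for the restriction of a vector $h$ to an index set $T$.

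**Definition 2.1.1:** A *structurally random matrix* $\Phi$ with seed $A$ is given by one of two models.

(i) *Local model*: $\Phi_{il}=A_{il}\epsilon_l$, where the $\epsilon_l$ are independent uniform signs.

(ii) *Global model*: $\Phi_{il}=A_{i,\pi(l)}$, where $\pi$ is a uniform random permutation.

**Definition 2.1.2:** Let $x=\Psi\alpha$ and $U=\Phi\Psi$. Let $U_\Omega$ consist of $m\le n$ distinct rows of $U$, chosen uniformly and independently of $\Phi$ and $\alpha$. Reconstruction is *exact* if $\alpha$ is the unique solution of
$$\min_z\|z\|_1\quad\text{subject to}\quad U_\Omega z=U_\Omega\alpha. \tag{1}$$

### 2.2. Assumptions and the Coherence Bound

**Assumption 2.2.1:** All entries of the seed satisfy $|A_{il}|\le c/\sqrt s$.

In [1], $s$ is the average row support and the nonzero entries have comparable size. We use only the upper bound.

**Assumption 2.2.2:** One of the following holds.

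(a) The model is local.

(b) The model is global, and $\big|\sum_lA_{il}\big|\,\big|\sum_l\Psi_{lj}\big|\le cn\sqrt{(\log n)/s}$ for all $i,j$.

(c) The model is global, all columns of $\Psi$ but one sum to zero, and $\sum_lx_l$ is added to (1) as one extra measurement.

Column sums of $\Psi$ are at most $\sqrt n$ in absolute value. Hence (b) holds for every $\Psi$ if each row of $A$ has at most $\sqrt n$ nonzero entries. This covers the sparse seeds, $s=o(\sqrt n)$, considered in [1].

Case (c) keeps the zero-sum hypothesis of [1] and allows any $s$. The extra measurement determines the coefficient of the exceptional column. In this case we therefore delete that column from $U$ and that entry from $\alpha$, which leaves a problem of the form (1).

In the local model, $\mathbb EU_{ij}=0$. In the global model, $\mathbb EU_{ij}=\frac1n(\sum_lA_{il})(\sum_l\Psi_{lj})$. Thus, in all three cases, $U$ has orthonormal columns and $|\mathbb EU_{ij}|\le c\sqrt{(\log n)/s}$.

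**Theorem 2.2.1:** Under Assumptions 2.2.1 and 2.2.2, with probability at least $1-1/n$,
$$\max_{i,j}|U_{ij}|\le7c\sqrt{(\log n)/s}.$$

*Proof:* We use the Azuma–Hoeffding inequality [13]. If the $l$-th increment of a martingale lies, given the past, in an interval of length $d_l$, then the total change exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_ld_l^2)$.

Fix $i,j$, put $\psi_l=\Psi_{lj}$, and order the indices so that $|\psi_1|\ge\dots\ge|\psi_n|$. Reveal $\epsilon_l$ or $\pi(l)$ in this order, and consider the conditional expectations of $U_{ij}=\sum_l\Phi_{il}\psi_l$. We may take $d_l=4c|\psi_l|/\sqrt s$. For signs this is clear. For permutations we use Maurey's swapping argument (see [13]). Exchanging two unrevealed values $p,p'$ matches the completions having $\pi(l)=p$ with those having $\pi(l)=p'$. It changes $U_{ij}$ by $|(A_{ip}-A_{ip'})(\psi_l-\psi_{l'})|\le d_l$ for some $l'>l$.

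Since $\sum_ld_l^2=16c^2/s$, a deviation above $6c\sqrt{(\log n)/s}$ has probability at most $2n^{-9/2}$. A union bound over the entries finishes the proof. ∎

## 3. EXACT RECONSTRUCTION USING STRUCTURALLY RANDOM MATRICES

The two theorems are numbered as in [1]. Both require Assumptions 2.2.1 and 2.2.2.

**Theorem 3.1:** (*Main theorem*) Let $\alpha$ be any fixed $k$-sparse vector and let $0<\delta<1$. Reconstruction is exact with probability at least $\min\{1-\delta,\,1-2/n\}$ if
$$m\ge25000\,c^2\,\frac{kn}{s}\,\log n\,\log\frac n\delta .$$

**Theorem 3.2:** (*Random supports*) Let $\alpha$ have a uniformly random support of size $k$ and independent uniform signs, with the support, the signs and $\Phi$ mutually independent. There is a constant $C$, depending only on $c$, such that reconstruction is exact with probability at least $1-6/n$ if
$$m\ge C\Big(k+\frac ns\sqrt k\,\log^{3/2}n\Big)\log n .$$

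Theorem 3.1 holds for each sign pattern, so it holds for the random signs assumed in [1]. Theorem 3.2 gives the sample bound and probability stated in [1], because $\log(n/\delta)\ge\log n$. The main theorem follows from the next proposition.

**Proposition 3.1:** Let $U$ be a fixed matrix with $n$ rows, orthonormal columns and entries $|U_{ij}|\le\mu$. For a fixed $k$-sparse $\alpha$, reconstruction by (1) fails with probability at most
$$36nk^3\exp\Big(-\frac{m}{63\,n\mu^2k}\Big).$$

*Proof:* The case $\alpha=0$ is trivial and the bound increases with $k$. So assume that the support $T$ of $\alpha$ has exactly $k\ge1$ elements. Let $\sigma=\operatorname{sgn}\alpha$, which vanishes off $T$.

**(i) Failure puts a null vector in one of $2k$ convex sets.** If reconstruction fails, some $h\ne0$ satisfies $U_\Omega h=0$ and $\|\alpha-h\|_1\le\|\alpha\|_1$. Since $\|\alpha-h\|_1\ge\langle\sigma,\alpha-h\rangle+\|h_{T^c}\|_1$, we get
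$$\|h_{T^c}\|_1\le\langle\sigma,h\rangle. \tag{2}$$
Choose $j\in T$ with $|h_j|=\|h_T\|_\infty$. One of the two vectors $g=\sigma\pm e_j$ satisfies $\langle g,h\rangle\ge\|h_{T^c}\|_1+\|h_T\|_\infty>0$. Thus a multiple of $h$ lies in the compact convex set
$$K=\{h:\ \langle g,h\rangle=1,\ \ \|h_T\|_\infty\le1,\ \ \|h_{T^c}\|_1\le1\}.$$
There are $2k$ choices of $g$. We fix one and bound the probability that $K$ meets the null space of $U_\Omega$.

Put $w(h)=9k\|h_T\|_2^2$. On $K$ we have $1=\langle g,h\rangle\le2\sqrt k\|h_T\|_2$, and so $\|h\|_1\le\sqrt k\|h_T\|_2+1\le3\sqrt k\|h_T\|_2$. Therefore
$$\|h\|_1^2\le w(h),\qquad 9/4\le w(h)\le9k^2\qquad(h\in K). \tag{3}$$

**(ii) The potential.** Define
$$F(h)=\frac k2\|h_T\|_2^2+\sum_{j\notin T}\int_0^{|h_j|}\log(1+nr)\,dr-\log(n+1),\qquad Y(h)=\log\big(1+e^{F(h)}\big).$$
On $K$ the sum of integrals lies between $0$ and $\log(n+1)$, so $-\log(n+1)\le F\le w/18$. It follows that $1/(n+2)\le Y\le1+w/18$. Since $w\ge9/4$, this gives
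$$Y(h)\ge\frac1{2n},\qquad 1+Y(h)\le w(h)\qquad(h\in K). \tag{4}$$

The function $F$ is twice continuously differentiable. Its Hessian is diagonal, with entries $D_j=k$ on $T$ and $D_j=1/(|h_j|+1/n)$ off $T$. On $K$ we have $\sum_j1/D_j\le3$. By Cauchy–Schwarz, every vector $d$ therefore satisfies
$$\sum_jD_jd_j^2\ge\|d\|_1^2/3. \tag{5}$$

**(iii) Each row raises the minimum.** Reveal the sampled rows $u_1,\dots,u_m$ in uniformly random order. Let $K_t$ be the set of vectors in $K$ orthogonal to $u_1,\dots,u_t$. Suppose that $K_{t+1}$ is nonempty. Let $h$ and $h'$ minimize $F$ on $K_t$ and $K_{t+1}$, and put
$$\gamma=\frac{\langle u_{t+1},h\rangle^2}{\mu^2w(h)}.$$
By (3), $0\le\gamma\le1$.

Since $h'$ lies in the convex set $K_t$, minimality gives $\langle\nabla F(h),h'-h\rangle\ge0$. Since $h'\perp u_{t+1}$, we have $|\langle u_{t+1},h\rangle|\le\mu\|h'-h\|_1$. Taylor's formula and (5) now give
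$$F(h')-F(h)\ge\tfrac16\|h'-h\|_1^2\ge\tfrac16\gamma\,w(h).$$
As a function of $F$, the quantity $Y$ is convex, with derivative $1-e^{-Y}\ge Y/(1+Y)$. By (4), this derivative is at least $Y(h)/w(h)$ at $h$. Hence
$$Y(h')\ge(1+\gamma/6)\,Y(h). \tag{6}$$

**(iv) Averaging.** Put $Z_t=1/\min_{K_t}Y$, with $Z_t=0$ if $K_t$ is empty. Whenever $K_t$ is nonempty, $h$ and $\gamma$ are defined as above, and
$$Z_{t+1}\le(1-\gamma/7)Z_t.$$
This follows from (6) if $K_{t+1}$ is nonempty, and is trivial otherwise.

The vector $h$ depends only on the first $t$ rows and is orthogonal to them. As $\|Uh\|_2=\|h\|_2$, the mean of $\langle u,h\rangle^2$ over the remaining rows $u$ is $\|h\|_2^2/(n-t)$. So the conditional mean of $\gamma$ is at least $1/(9n\mu^2k)$. Starting from $Z_0\le2n$, we obtain
$$\mathbb EZ_m\le2n\exp\Big(-\frac m{63\,n\mu^2k}\Big).$$
If $K_m$ is nonempty, then $Z_m\ge1/(9k^2)$ by (3) and (4). Markov's inequality and a union bound over the $2k$ choices of $g$ complete the proof. ∎

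*Proof of Theorem 3.1:* Condition on a matrix $\Phi$ satisfying the bound of Theorem 2.2.1, and apply Proposition 3.1 with $\mu^2=49c^2(\log n)/s$. Since $63\cdot49\cdot8<25000$, the conditional failure probability is at most $36n^4(\delta/n)^8\le\delta/2$. The total failure probability is at most $\delta/2+1/n\le\max\{\delta,2/n\}$. ∎

This completes the proof of the main theorem. The rest of the section concerns only the refinement. It uses the least-squares certificate of [3] and the trace method of Ahlswede and Winter [14].

*Proof of Theorem 3.2:* Put $L=\log n$. If $k\le L$, apply Theorem 3.1 with $\delta=1/n$. Otherwise, condition on the event of Theorem 2.2.1, and put
$$\nu=49c^2nL/s,\qquad R=2k+2\nu L,\qquad \varepsilon=RL/m.$$
Since $L^2\le\sqrt kL^{3/2}$, a large enough $C$ ensures $\varepsilon\le1/6000$. Let $T$ and $\sigma$ be as above. Write $a$ for a row of $\sqrt nU$ and $b=a_T$, so that $a_j^2\le\nu$ and $\|a\|_2^2\le n$.

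We may draw the rows $a^1,\dots,a^m$ independently with replacement. Indeed, their distinct indices can be completed to a uniform $m$-subset, and additional rows preserve exact reconstruction.

(i) *Row norms.* A convex function of a sample sum has no larger mean without replacement than with replacement [15, Thm. 4]. Using $e^t\le1+2t$ on $[0,1]$, each fixed row therefore satisfies $\mathbb E_T\exp(\|b\|_2^2/\nu)\le e^{2k/\nu}$. In case (c), the deleted entry counts as zero. Except with probability $1/n$, all rows thus have $\|b\|_2^2\le R$. Fix such a $T$.

(ii) *The Gram matrix.* Let $S=\sum_tb^t(b^t)^\top$. From $\mathbb Ebb^\top=I$ and $e^{-t}\le1-t/2$ on $[0,1]$, we get $\mathbb Ee^{-bb^\top/R}\preceq(1-\frac1{2R})I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$. Applying it once per row gives $\mathbb E\operatorname{tr}e^{-S/R}\le ke^{-m/(2R)}$. Hence $S\succeq(m/4)I$, except with probability $ke^{-m/(4R)}\le1/n$.

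(iii) *Columns outside $T$.* Fix $j\notin T$, and put $z^j=\sum_ta^t_jb^t$ and $r=m/(8\sqrt L)$. For any fixed $z$, a summand $\xi=a_jb$ satisfies
$$\mathbb E\xi=0,\qquad\|\xi\|_2\le\sqrt{\nu R}\le8\varepsilon r/L,\qquad\mathbb E\|\xi\|_2^2\le R,\qquad\mathbb E\langle z,\xi\rangle^2\le\nu\|z\|_2^2.$$
For $\|z\|_2\le r$, the increment $\Delta=(2\langle z,\xi\rangle+\|\xi\|_2^2)/r^2$ of $\|z\|_2^2/r^2$ thus obeys
$$|\Delta|\le\frac{24\varepsilon}L,\qquad\mathbb E\Delta\le\frac{R}{r^2}=\frac{64\varepsilon}m,\qquad\mathbb E\Delta^2\le\frac{8\nu r^2+2\nu R^2}{r^4}.$$
Here $R/r=8\varepsilon/\sqrt L\le1$, so $\mathbb E\Delta^2\le10\nu/r^2\le640\varepsilon/(mL)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{3L\Delta}\le1+5952\varepsilon L/m\le e^{L/m}$.

Stop the partial sums of $z^j$ when their norm first exceeds $r$. The stopped sum $z$ satisfies $\mathbb E\exp(3L\|z\|_2^2/r^2)\le e^L$, so the norm ever exceeds $r$ with probability at most $e^{-2L}$. Except with probability $1/n$, then, $\|z^j\|_2\le r$ for all $j\notin T$.

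(iv) *The certificate.* On these events, put $v=\sum_ta^t\langle b^t,S^{-1}\sigma_T\rangle$. Then $v_T=\sigma_T$. For $j\notin T$, we have $v_j=\langle S^{-1}z^j,\sigma_T\rangle$ and $\|S^{-1}z^j\|_2\le1/(2\sqrt L)$. Hoeffding's inequality in the signs gives $\|v_{T^c}\|_\infty<1$, except with probability $2ne^{-2L}=2/n$.

A null vector $h$ of the sampled rows has $\langle v,h\rangle=0$. If it also satisfies (2), then $\|h_{T^c}\|_1\le-\langle v_{T^c},h_{T^c}\rangle$, which forces $h_{T^c}=0$. Then $Sh_T=0$, so $h=0$. Including the coherence event, the failure probabilities sum to at most $6/n$. ∎

## 4. A COUNTEREXAMPLE IN THE GLOBAL MODEL

For the global model, [1] assumes that all columns of $\Psi$ but at most one sum to zero. This alone is not sufficient.

Let $n$ be a power of two, $A$ the normalized Walsh–Hadamard matrix and $\Psi$ the Haar basis. Then $s=n$, and every Haar vector except the constant one sums to zero. The average support of $\Psi$ is $1+\log_2n$, so the support conditions of [1] hold as well.

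Take $x=\pm n^{-1/2}(1,\dots,1)$, for which $k=1$. Every permutation fixes $x$, so $\Phi x=\pm e_1$. All $m$ measurements vanish with probability $1-m/n$, and the decoder then returns zero. Thus $O(\log^2n)$ measurements do not suffice.

Case (b) of Assumption 2.2.2 excludes this example. Case (c) repairs it by recording the mean of the signal, a remedy also suggested in [2].

## 5. CONCLUSIONS AND FUTURE WORKS

The main theorem on structurally random matrices follows from one scalar tail bound and one convex potential. The local model is covered under weaker hypotheses than in [1], and the global model is covered with the correction explained above. The one-row inequality (6) replaces both the conditioning estimates and the certificate construction of earlier proofs.

The potential does not exploit randomness in the support or the signs, and our proof of Theorem 3.2 still uses a certificate. We leave open whether a potential of the same kind can prove that refinement.
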